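\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\TT}{\mathcal{T}}

\begin{document}
\title{The one-station bike repositioning problem with time windows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The demand that a repositioning vehicle can save at a bike station depends on when it arrives. Angelelli, Mor and Speranza computed optimal loading and unloading quantities in linear time for given visiting times, and left open the case where the times must be chosen. We solve this case for $w$ heterogeneous vehicles that arrive in a prescribed order over $m$ epochs, with arbitrary time windows and time-dependent visiting costs. The algorithm takes $O(m+w+K\log(K+2))$ time, where $K$ is the total width of the windows. The earlier theorem is the case $K=0$. The term $K\log K$ is optimal for algebraic computation trees, and the problem is strongly NP-hard if the order is free. For identical vehicles with unrestricted times, we give an algorithm that is near-linear in $m$ whatever the number of vehicles.
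\end{abstract}

\section{Introduction}

A station of a bike sharing system turns users away in two situations: a rental is lost when no bike is available, and a return is lost when no stand is free. Operators limit both losses by sending vehicles that add or remove bikes during the day.

Each visit involves two decisions, a time and a quantity. A loaded vehicle that comes early may find no room for its bikes, while one that comes late misses part of the shortage. The best time also depends on the other vehicles, because each changes the stock found by the next. Even when every vehicle has only two possible times, there may be exponentially many schedules to compare.

Angelelli, Mor and Speranza \cite{AMS} settled the choice of quantities. Their main result, Theorem 3, assumes that the visiting times are given. It computes in $O(m)$ time a plan that minimizes the lost demand and ends with the stock the station would have without intervention. Their conclusions ask for an extension to visiting times that are not given.

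\paragraph{Contribution.}
We optimize times and quantities together. Vehicles arrive in a prescribed order, each within its own window, and windows may overlap arbitrarily. A visit has a cost that depends on the vehicle and on the epoch, and the two kinds of loss may have different weights.

Theorem \ref{th:main} solves this problem in $O(m+w+K\log(K+2))$ time and keeps the guarantee on the final stock. It contains the theorem of \cite{AMS}, running time included, as the case of one-epoch windows. The bound does not depend on capacities or demands. In comparison, dynamic programming on the stock has $\Theta((m+K)(C+1))$ states for a station of capacity $C$.

With unrestricted times, $K=w(m-1)$. Theorem \ref{th:ident} removes the dependence on $w$ for identical vehicles, where prescribing the order is no restriction. Theorem \ref{th:lower} gives three limits to further improvement. The logarithm in Theorem \ref{th:main} is necessary. Two vehicle types already require essentially quadratic time under the Strong Exponential Time Hypothesis (SETH). Finally, a free order makes the problem strongly NP-hard.

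\paragraph{Literature Review.}
The closest work is \cite{AMS}. We take from it the model and the idea of measuring a plan against the null intervention. We know of no later solution of its variable-time question. Raviv and Kolka \cite{RK} study the initial stock of one station under random demand. Rainer-Harbach et al.\ \cite{RH} compute quantities for given routes by network flows in a static model.

Our reduced problem resembles lot sizing with lost sales and bounded inventory \cite{HHW} and, for identical vehicles, lot sizing with constant batches \cite{VV}. In those models, supply is attached to periods. Here an ordered list of different capacities must be assigned to periods, and the station can both overflow and run out.

Several of our tools are known. Threshold policies are a classical consequence of submodularity \cite{Top}. Splitting and merging binary tries is a standard way to implement mergeable dictionaries; see \cite{IO,Kar} for that problem. The exchange argument for identical vehicles comes from discrete convex analysis \cite{Mur}, and searching for a price and then splicing two solutions follows \cite{AST}. Our first lower bound encodes a shortest path among barriers, a problem of the kind studied in \cite{RLW}. The new ingredients are the reduction to one-directional phases and a representation of all value functions in which each dynamic programming step is one split and one merge. Table \ref{tab:results} compares the results.

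\medskip
Section \ref{sec:def} states the problem. Section \ref{sec:phase} eliminates the quantities by dividing the horizon into phases, and Section \ref{sec:horizon} optimizes the times. Section \ref{sec:lower} contains the lower bounds.

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\hline
Reference & Times & Vehicles & Result\\ \hline
\cite{AMS} & given & arbitrary & $O(m)$\\
Theorem \ref{th:main} & windows & ordered & $O(m+w+K\log(K+2))$\\
Theorem \ref{th:ident} & free & identical & $O(m\log(m+1)\log(U+2))$\\
Theorem \ref{th:lower}(a) & windows & ordered & $\Omega(K\log K)$\\
Theorem \ref{th:lower}(b) & free & ordered, two types & no $O((m+w)^{2-\varepsilon})$ under SETH\\
Theorem \ref{th:lower}(c) & free & unordered & strongly NP-hard\\ \hline
\end{tabular}
\caption{Results for one station. $U$ is the weighted loss without intervention.}
\label{tab:results}
\end{table}

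\section{Notation and problem definition}\label{sec:def}

We write $(z)^+=\max(z,0)$ and denote by $\Pi(z,B)$ the point of a closed interval $B$ nearest to $z$.

The station has capacity $C$ and initial stock $s_0\in[0,C]$. At epoch $h\in T=\{1,\dots,m\}$, users request a net inflow $d_h$. Vehicle $i=1,\dots,w$ has capacity $Q_i$, load $q_i\in[0,Q_i]$, a window $W_i=\{r_i,\dots,f_i\}\subseteq T$, and a real cost $c_i(h)$ for each $h\in W_i$. The total width of the windows is
\[ K=\sum_{i=1}^w(f_i-r_i). \]

A \emph{schedule} is a sequence $e_1\le\dots\le e_w$ with $e_i\in W_i$. A \emph{plan} consists of a schedule and \emph{interventions} $x_i\in[q_i-Q_i,q_i]$, where a positive value means unloading. The virtual stock, surplus loss, stockout loss and actual stock are
\[
\hat s_h=s_{h-1}+d_h+\sum_{i:e_i=h}x_i,\quad
l_h^+=(\hat s_h-C)^+,\quad l_h^-=(-\hat s_h)^+,\quad
s_h=\Pi(\hat s_h,[0,C]).
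\]
Given weights $\lambda^+,\lambda^-\ge0$, we seek a plan minimizing
\begin{equation}\label{eq:obj}
\sum_{h=1}^m(\lambda^+l_h^++\lambda^-l_h^-)+\sum_{i=1}^wc_i(e_i).
\end{equation}
A large cost can be used to forbid an epoch inside a window. The problem of \cite{AMS} has distinct one-epoch windows, unit weights and zero costs, so that $K=0$ and $w\le m$.

Running times count arithmetic operations and comparisons. Proofs are collected in Appendix \ref{app}, which ends with a table of notation.

\section{Phase optimization}\label{sec:phase}

Throughout this section the schedule is fixed. We show that the useful direction of a visit depends only on its epoch, and then express the optimal loss through projections on a line.

\subsection{Optimal interventions}

Let $\bar s_h$ and $\ell_h$ be the stock and the loss $l_h^++l_h^-$ when all interventions are zero. We call $\ell_h$ the \emph{null loss}. The \emph{type} of an epoch $h$, stockout or surplus, is that of the first positive null loss at or after $h$. A \emph{phase} is a maximal interval of epochs of one type. The epochs that have no type, if any, form one additional \emph{terminal} phase, which we treat as a stockout phase. Phases do not depend on the schedule.

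In each phase we define a weight $\lambda$, the \emph{useful capacity} $\kappa_i$ of vehicle $i$, and the \emph{room} $u_h$:
\[
(\lambda,\kappa_i,u_h)=
\begin{cases}
(\lambda^-,\ q_i,\ C-\bar s_h)&\text{in a stockout phase},\\
(\lambda^+,\ Q_i-q_i,\ \bar s_h)&\text{in a surplus phase}.
\end{cases}
\]
As an exception, $u_h=0$ at the last epoch of each phase and throughout the terminal phase. Put $k_h=\sum_{i:e_i=h}\kappa_i$, $g_0=0$, and
\begin{equation}\label{eq:g}
g_h=\Pi(g_{h-1}+k_h-\ell_h,[0,u_h]),\qquad
\rho_h=(\ell_h-g_{h-1}-k_h)^+ .
\end{equation}
The \emph{margin} $g_h$ measures how far the stock can be moved from $\bar s_h$ in the useful direction.

\begin{proposition}[Simultaneous optimality]\label{pr:fixed}
For a fixed schedule, every choice of interventions incurs at each epoch $h$ a loss of at least $\rho_h$ of the type of its phase. Interventions that incur exactly these losses and no others, and that give $s_m=\bar s_m$, can be computed in $O(m+w)$ time. They are integer when the data are integer.
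\end{proposition}

Thus one vector of interventions minimizes all $2m$ losses at once. For given times, this extends the result of \cite{AMS} to every nondecreasing function of the losses. For variable times, it remains to minimize the visiting costs plus the weighted sum of the $\rho_h$.

\subsection{Losses as projections}

Let $n_h$ be the number of vehicles with $e_i\le h$. In a phase $I=[p,p']$, define
\[
\Lambda_h=\sum_{t\le h}\ell_t,\qquad
a_{h,i}=\Lambda_h-\sum_{j\le i}\kappa_j,\qquad
B_{h,i}=[a_{h,i},\,a_{h,i}+u_h].
\]
Both endpoints of $B_{h,i}$ are nonincreasing in $i$. Put $y_h=g_h+a_{h,n_h}$ for $p-1\le h\le p'$, always using the capacities $\kappa_j$ of $I$. Since $g_{p-1}=0$ and $g_{h-1}+k_h-\ell_h=y_{h-1}-a_{h,n_h}$, equations \eqref{eq:g} become
\begin{equation}\label{eq:y}
y_{p-1}=a_{p-1,n_{p-1}},\qquad
y_h=\Pi(y_{h-1},B_{h,n_h}),\qquad
\rho_h=(y_h-y_{h-1})^+ .
\end{equation}
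The loss is therefore the upward movement of a point projected on successive intervals.

\begin{proposition}[Projections move least]\label{pr:least}
Fix $y_0$ and closed intervals $B_1,\dots,B_t$, possibly unbounded. Among sequences with $y_j\in B_j$, the sum $\sum_j(y_j-y_{j-1})^+$ is minimized by $y_j=\Pi(y_{j-1},B_j)$.
\end{proposition}

For $B=[a,b]$ and a function $F$ giving the future cost, let
\[ (\TT_BF)(y)=\lambda(a-y)^++F(\Pi(y,B)). \]
The next proposition lets us skip over epochs that involve no scheduling decision.

\begin{proposition}[Compression]\label{pr:comp}
Given bounded closed intervals $B_1,\dots,B_t$, one can find in $O(t)$ time two intervals $B',B''$ such that, for all $F$,
\[ \TT_{B_1}\cdots\TT_{B_t}F=\TT_{B'}\TT_{B''}F+\text{constant}. \]
From any starting point, the two sequences of projections end at the same point.
\end{proposition}

\section{Time horizon optimization}\label{sec:horizon}

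We first write a recursion on functions of $y$. We then show how to update these functions without listing their values.

\subsection{Backward formulation}

Tighten the windows by replacing $r_i$ with $\max_{j\le i}r_j$ and $f_i$ with $\min_{j\ge i}f_j$. This preserves the set of schedules and does not increase $K$. A schedule exists exactly when no window becomes empty, which we now assume. For $0\le h\le m$, let
\[
\alpha_h=|\{i:f_i\le h\}|,\qquad \beta_h=|\{i:r_i\le h\}|,\qquad
R_h=\{\alpha_h,\dots,\beta_h\}.
\]
Schedules correspond to nondecreasing sequences with $n_h\in R_h$. Moreover, $h\in W_i$ exactly when $\alpha_{h-1}<i\le\beta_h$, and
\begin{equation}\label{eq:K}
\sum_{h=0}^m(|R_h|-1)=\sum_i(f_i-r_i)\le K.
\end{equation}

If $h=0$ or $h$ ends a phase, then $g_h=0$. The least cost of the later epochs then depends only on $i=n_h$, and we call it $A_h(i)$. In particular, $A_m(w)=0$ and the optimum is $A_0(0)$.

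Inside a phase $[p,p']$, let $F_h^i(y)$ be the least cost after epoch $h$ when $n_h=i$ and $y_h=y$. Start from the constant functions $F_{p'}^i=A_{p'}(i)$. At epoch $h$, put $H^i=\TT_{B_{h,i}}F_h^i$ for $i\in R_h$, and $H^i=+\infty$ for $i<\alpha_h$. Either no further vehicle visits at $h$, or the next one does. Hence
\begin{equation}\label{eq:dp}
F_{h-1}^{\beta_h}=H^{\beta_h},\qquad
F_{h-1}^{i-1}=\min\{H^{i-1},\,c_i(h)+F_{h-1}^i\}
\quad(i=\beta_h,\dots,\alpha_{h-1}+1).
\end{equation}
The functions with index above $\beta_{h-1}$ are intermediate results and are then discarded. At the start of the phase, $A_{p-1}(i)=F_{p-1}^i(a_{p-1,i})$.

\subsection{The mass representation}

Let $Y$ be a finite set of reals, the \emph{grid}. A \emph{cell} $J=[y,y']$ joins two consecutive grid points and has length $|J|$. A \emph{table} is a list of functions $F^\alpha,\dots,F^\beta$ on $Y$, called its \emph{rows}. Define
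\[ \delta_i(J)=F^i(y)-F^i(y'),\qquad \gamma_i=F^i(\max Y), \]
with the conventions $\delta_{\alpha-1}(J)=\lambda|J|$ and $\delta_{\beta+1}(J)=0$. The \emph{masses} of the table are
\[ \mu_i(J)=\delta_{i-1}(J)-\delta_i(J)\qquad(\alpha\le i\le\beta+1). \]
Since $\delta_i=\sum_{j>i}\mu_j$, the masses and the numbers $\gamma_i$ determine the table. We call it \emph{Monge} if all masses are nonnegative. A table of constant rows is Monge, with $\mu_\alpha(J)=\lambda|J|$ and all other masses zero.

Write $\mu({>}y)$ for the total mass of the cells above $y$, that is, contained in $[y,\infty)$. \emph{Keeping the highest $M$ units} of $\mu$ means removing mass so that $\mu({>}y)$ becomes $\min\{\mu({>}y),M\}$ at every grid point. We use five operations.

\begin{itemize}
\item \textsc{Cap}, for grid points $b_\alpha\ge\dots\ge b_\beta$. For $i=\beta$ down to $\alpha$, move the mass of $\mu_{i+1}$ above $b_i$ to $\mu_i$, and add its total to $\gamma_i$.
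\item \textsc{Floor}, for grid points $a_\alpha\ge\dots\ge a_\beta$. For $i=\alpha$ up to $\beta$, move the mass of $\mu_i$ below $a_i$ to $\mu_{i+1}$.
\item \textsc{Visit}$(i,c)$, for $\alpha<i\le\beta$. Let $M=c+\gamma_i-\gamma_{i-1}$. Record the largest $\theta\in Y$ with $\mu_i({>}\theta)>M$, or $\theta=-\infty$ if there is none. Keep the highest $(M)^+$ units of $\mu_i$ and move the rest to $\mu_{i-1}$. Set $\gamma_{i-1}\leftarrow\min\{\gamma_{i-1},c+\gamma_i\}$ and return $\theta$.
\item \textsc{Extend}$(c)$. Move all of $\mu_\alpha$ to a new vector $\mu_{\alpha-1}$, set $\gamma_{\alpha-1}=c+\gamma_\alpha$, and decrease $\alpha$ by one.
\item \textsc{Drop}. Move all of $\mu_{\beta+1}$ to $\mu_\beta$ and decrease $\beta$ by one.
\end{itemize}
In these operations, mass changes vector but stays in its cell.

\begin{proposition}[Table operations]\label{pr:ops}
Each operation turns a Monge table into a Monge table, with the following effect.
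\begin{enumerate}
\item \textsc{Cap} replaces $F^i(y)$ with $F^i(\min\{y,b_i\})$. In particular, $\gamma_i$ becomes $F^i(b_i)$.
\item \textsc{Floor} replaces $F^i(y)$ with $\lambda(a_i-y)^++F^i(\max\{y,a_i\})$.
\item \textsc{Visit} replaces $F^{i-1}$ with $\min\{F^{i-1},c+F^i\}$. The second term is strictly smaller exactly at the grid points $y\le\theta$.
\item \textsc{Extend} adds the first row $c+F^\alpha$, and \textsc{Drop} deletes the last row.
\end{enumerate}
\end{proposition}

Thus \textsc{Cap} followed by \textsc{Floor} applies $\TT_{[a_i,b_i]}$ to each row $i$. We call this pair \textsc{Project}.

Every transfer of mass consists of at most one \emph{split}, at a given grid point or a given amount of mass, and one \emph{merge}, which replaces two vectors with their sum.

\begin{proposition}[Splits and merges]\label{pr:trie}
Starting from one nonnegative vector on $N$ cells, any $S$ splits and $S'$ merges can be performed in $O(N+S\log(N+2)+S')$ total time. A split by mass also returns the threshold $\theta$.
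\end{proposition}

\subsection{The algorithm}

\subsubsection{Sketch of the algorithm}

Call an epoch $h$ \emph{rigid} if $|R_{h-1}|=|R_h|=1$. Within each phase, we replace every maximal run of rigid epochs with the two intervals of Proposition \ref{pr:comp}. The grid of the phase consists of their endpoints, the endpoints of $B_{h,i}$ for non-rigid $h$ and $i\in R_h$, and the starting points $a_{p-1,i}$ for $i\in R_{p-1}$.

A backward pass evaluates \eqref{eq:dp} on masses and stores one threshold for each decision. A forward pass reads the schedule from these thresholds.

\subsubsection{Algorithm definition}

\begin{algorithm}[H]
\caption{\texttt{Window-Backward}}
\DontPrintSemicolon
tighten the windows, and stop if one is empty\;
compute the phases, $u_h$, $\Lambda_h$, $\alpha_h$, $\beta_h$, and the prefix sums of $q_i$ and $Q_i-q_i$\;
$\gamma_w\leftarrow0$\;
\For{each phase $[p,p']$, from last to first}{
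 build its grid and the table of constant rows $\gamma_i$, $i\in R_{p'}$\;
 \For{each rigid run or non-rigid epoch $h$ of the phase, from last to first}{
  \eIf{it is a rigid run}{
   \textsc{Project} on $B''$, then on $B'$\;
   give the only row the index it has before the run\;
  }{
   \textsc{Project} on $B_{h,i}$, $i\in R_h$\;
   \lFor{$i=\beta_h$ down to $\alpha_h+1$}{$\theta_{h,i}\leftarrow\textsc{Visit}(i,c_i(h))$}
   \lFor{$i=\alpha_h$ down to $\alpha_{h-1}+1$}{\textsc{Extend}$(c_i(h))$, $\theta_{h,i}\leftarrow+\infty$}
   \textsc{Drop} the rows above $\beta_{h-1}$\;
  }
 }
 \textsc{Cap} at $a_{p-1,i}$, $i\in R_{p-1}$\;
}
follow \eqref{eq:y} forward: at a rigid epoch make the forced visits; at any other epoch $h$, schedule the next vehicle $i$ as long as $i\le\beta_h$ and $y_{h-1}\le\theta_{h,i}$\;
compute the interventions by Proposition \ref{pr:fixed}\;
\end{algorithm}

\subsubsection{Algorithm properties}

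\begin{theorem}\label{th:main}
In $O(m+w+K\log(K+2))$ time, Algorithm \texttt{Window-Backward} either finds that no schedule exists or returns a plan minimizing \eqref{eq:obj}. The plan satisfies $s_m=\bar s_m$, and its interventions are integer when the data are integer.
\end{theorem}

The same bound holds if each epoch admits at most one visit. In that case, tighten the windows so that $r_i$ and $f_i$ increase strictly. In \eqref{eq:dp}, the second term of the minimum becomes $c_i(h)+H^i$. This is obtained by performing the \textsc{Extend} and \textsc{Visit} operations of an epoch in increasing order of $i$, so that row $i$ is used before it changes. The forward pass then takes at most one vehicle per epoch.

\subsection{Identical vehicles}

Suppose that all vehicles have the same load, capacity and cost function $c(h)$, and that $W_i=T$. Assume integer data, including weights and costs, and count integer division as one operation. A plan is now described by the number of visits and the total intervention at each epoch.

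Subtracting a constant, we may assume $\min_hc(h)=0$. For a nondecreasing integer sequence $n=(n_0,\dots,n_m)$, let $\Phi(n)$ be the optimal value of \eqref{eq:obj} with $n_h-n_{h-1}$ visits at epoch $h$. We allow $n_0\ne0$.

\begin{proposition}[Priced visits]\label{pr:price}
For any $\pi>0$, a minimizer of $\Phi(n)+\pi(n_m-n_0)$ can be found in $O(m\log(m+1))$ time.
\end{proposition}

\begin{proposition}[Exchange]\label{pr:sub}
With $\vee$ and $\wedge$ denoting componentwise maximum and minimum,
\[ \Phi(n\vee n')+\Phi(n\wedge n')\le\Phi(n)+\Phi(n'). \]
\end{proposition}

Together, these propositions allow the number of vehicles to be enforced through a price.

\begin{theorem}\label{th:ident}
For any number $w$ of identical vehicles with unrestricted times, an optimal plan can be computed in $O(m\log(m+1)\log(U+2))$ time, where $U$ is the total weighted null loss.
\end{theorem}

\section{Lower bounds}\label{sec:lower}

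We use three published results. An algebraic computation tree deciding membership in a subset of $\mathbb R^N$ with $M$ connected components has depth $\Omega(\log M-N)$ \cite{BO}. Unless SETH fails, the length of a longest common subsequence of two binary strings of length at most $N$ cannot be computed in $O(N^{2-\varepsilon})$ time for any $\varepsilon>0$ \cite[Theorem 1.2]{BK}. Finally, \textsc{3-Partition} is strongly NP-complete \cite{GJ}.

\begin{theorem}\label{th:lower}
The following hold even with unit weights and zero visiting costs.
\begin{enumerate}
\item[(a)] Algebraic computation trees on real data, and linear decision trees on integer data, need depth $\Omega(K\log K)$ to solve the problem. This holds on instances with pairwise disjoint windows of two epochs, $w=K$ and $m=2K+1$.
\item[(b)] Unless SETH fails, no algorithm takes $O((m+w)^{2-\varepsilon}+K^{1-\varepsilon})$ time for any $\varepsilon>0$. This holds for every fixed $C$, with $W_i=T$, $Q_i=1$ and $q_i\in\{0,1\}$.
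\item[(c)] Without the constraint $e_1\le\dots\le e_w$, the problem is strongly NP-hard for every fixed $C$.
\end{enumerate}
\end{theorem}

Reading the input takes $\Omega(m+w)$ time, so no term of the bound in Theorem \ref{th:main} can be reduced in the models of part (a).

\section{Conclusions}

Visiting times can be optimized together with the quantities at an additional cost of $O(K\log(K+2))$, and this cost is optimal in the algebraic model. This answers the variable-time question of \cite{AMS} for ordered vehicles and for identical vehicles. For unordered heterogeneous vehicles, the answer is strong NP-hardness.

Because the visiting costs are arbitrary, they can carry prices supplied by a routing model. The other extension proposed in \cite{AMS}, where vehicle loads link several stations, is not addressed here.

\appendix
\section{Proofs}\label{app}

\subsection{Phase optimization}

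\begin{proof}[Proof of Proposition \ref{pr:fixed}]
The substitution $s\mapsto C-s$, $d\mapsto-d$, $x\mapsto-x$, $q\mapsto Q-q$ exchanges the two types. It therefore suffices to treat a stockout phase $[p,p']$. In such a phase,
\[ \bar s_h=\bar s_{h-1}+d_h+\ell_h,\qquad \ell_h>0\ \Rightarrow\ \bar s_h=0. \]

\emph{Lower bound.} In the terminal phase $\rho_h=0$, and there is nothing to prove. Otherwise, we show by induction that every plan has $s_h\le\bar s_h+g_h$ for $p-1\le h<p'$. This holds for $h=p-1$: either $p=1$, or epoch $p-1$ has a null surplus loss and $\bar s_{p-1}=C$.

If it holds for $h-1$, then
\[ \hat s_h\le\bar s_h+g_{h-1}+k_h-\ell_h. \]
When $\rho_h>0$ we have $\bar s_h=0$, so $l_h^-\ge\rho_h$. Projecting on $[0,C]$ also gives
\[ s_h\le\bar s_h+\min\{(g_{h-1}+k_h-\ell_h)^+,\,C-\bar s_h\}. \]
For $h<p'$, the right-hand side is $\bar s_h+g_h$.

\emph{Construction.} We define numbers $z_h\in[0,g_h]$ backward from $z_{p'}=0$. Given $z_h$, equations \eqref{eq:g} imply
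\[ 0\le z_h+\ell_h-\rho_h\le g_{h-1}+k_h. \]
Set
\[ \xi_h=\min\{k_h,\ z_h+\ell_h-\rho_h\},\qquad z_{h-1}=z_h+\ell_h-\rho_h-\xi_h. \]
Then $0\le z_{h-1}\le g_{h-1}$, and in particular $z_{p-1}=0$. Since $0\le\xi_h\le k_h$, the amount $\xi_h$ can be assigned greedily to the vehicles visiting at $h$, which unload it.

If $s_{h-1}=\bar s_{h-1}+z_{h-1}$, then $\hat s_h=\bar s_h+z_h-\rho_h$. When $\rho_h=0$, this lies in $[0,C]$ because $z_h\le u_h$. When $\rho_h>0$, we have $\bar s_h=z_h=0$ and the stockout loss is $\rho_h$. In both cases there is no other loss and $s_h=\bar s_h+z_h$.

A phase that starts at the null stock therefore ends at the null stock. The constructions for successive phases fit together and give $s_m=\bar s_m$. They take $O(m+w)$ operations and preserve integrality.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:least}]
Let $y_j$ be the projections, and let $y'_j$ be any admissible sequence with $y'_0=y_0$. Since $y_j$ lies between $y_{j-1}$ and $y'_j$,
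\[
(y_j-y_{j-1})^++(y'_j-y_j)^+=(y'_j-y_{j-1})^+
\le(y'_j-y'_{j-1})^++(y'_{j-1}-y_{j-1})^+.
\]
Summing over $j$ proves the claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:comp}]
If $[a,b]$ and $[a',b']$ intersect, projecting $y$ on one and then on the other gives its projection on the intersection. The upward movement is $(\max\{a,a'\}-y)^+$. The two intervals can thus be replaced with their intersection. If all the $B_j$ have a common point, take their intersection for both $B'$ and $B''$.

Otherwise, let $j$ be the largest index for which $[a,b]=B_1\cap\dots\cap B_j$ is nonempty. Put $\tau=b$ if $B_{j+1}$ lies above this interval, and $\tau=a$ if it lies below. The upward movement in the first $j+1$ steps is $(\tau-y)^+$ plus a constant. The position after these steps does not depend on $y$. Neither do the later movement and the final position $y^*$, which one scan computes. Take $B'=\{\tau\}$ and $B''=\{y^*\}$.
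\end{proof}

\subsection{Time horizon optimization}

\begin{proof}[Proof of Proposition \ref{pr:ops}]
Every operation moves existing mass within its cell. It therefore preserves nonnegativity and the identity $\sum_i\mu_i(J)=\lambda|J|$. A transfer between $\mu_i$ and $\mu_{i+1}$ changes $\delta_i$ and no other $\delta_j$.

1. When row $i$ is treated, $\delta_{i+1}$ vanishes above $b_i$. This holds by convention for $i=\beta$, and otherwise by the preceding step and $b_{i+1}\le b_i$. Hence $\mu_{i+1}=\delta_i$ above $b_i$. The transfer makes $\delta_i$ zero there and raises $\gamma_i$ to $F^i(b_i)$. The values at and below $b_i$ are unchanged.

2. When row $i$ is treated, $\delta_{i-1}(J)=\lambda|J|$ below $a_i$. This holds by convention for $i=\alpha$, and otherwise by the preceding step and $a_{i-1}\ge a_i$. The transfer makes $\delta_i$ equal to $\delta_{i-1}$ there. The values at and above $a_i$ are unchanged.

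3. Before the operation,
\[ F^{i-1}(y)-F^i(y)=c-M+\mu_i({>}y). \]
This difference is nonincreasing in $y$ and exceeds $c$ exactly when $y\le\theta$. If $M\ge0$, the operation changes it to $c-M+\min\{\mu_i({>}y),M\}$. If $M<0$, it changes it to the constant $c$. In both cases the new difference is the minimum of the old one and $c$, and only row $i-1$ changes.

4. After \textsc{Extend}, the first two rows have equal decrements and differ by $c$ at $\max Y$. Neither \textsc{Extend} nor \textsc{Drop} changes $\gamma_i$ or $\sum_{j>i}\mu_j$ for a row present both before and after.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:trie}]
Fix a balanced binary tree whose leaves are the cells in order. Store each vector as a rooted subtree of its own copy of this tree. A node holds the total mass of its leaves, and a missing subtree has mass zero. The initial vector uses $O(N)$ nodes.

A split follows one path from the root, duplicates it, gives each subtree hanging from it to the appropriate part, and updates the sums. For a split at a grid point, that point determines the path.

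A split by mass is trivial if $M<0$ or if the total is at most $M$. Otherwise, go to the upper child when its sum exceeds $M$. When it does not, subtract that sum from $M$ and go to the lower child. Divide the mass of the leaf reached; the left endpoint of its cell is $\theta$. Each split takes $O(\log(N+2))$ time and creates that many nodes.

To merge two trees, return one of them if the other is missing. Otherwise, add the root sums, merge corresponding children recursively, and discard one root. The time is proportional to one plus the number of discarded nodes. In total, no more nodes are discarded than are created, which gives the bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
\emph{Correctness.} By Proposition \ref{pr:fixed} and \eqref{eq:y}, recursion \eqref{eq:dp} describes the optimum. All starting points and all endpoints used in a phase belong to its grid. Every position reached before a non-rigid epoch is therefore a grid point, and values on the grid suffice.

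Each phase starts with a Monge table. The endpoints of $B_{h,i}$ are nonincreasing in $i$, so Proposition \ref{pr:ops} applies. It shows that the operations at a non-rigid epoch perform exactly \eqref{eq:dp}.

A rigid run has a single row and fixed visiting costs. By Proposition \ref{pr:comp}, it is treated correctly up to an additive constant. This constant is common to all values computed afterwards and affects no decision. The last \textsc{Cap} of the phase gives $\gamma_i=A_{p-1}(i)$, up to the accumulated constant, as the preceding phase requires.

By part 3 of Proposition \ref{pr:ops}, the forward pass always chooses a minimizing term of \eqref{eq:dp}. Its schedule is therefore optimal. Proposition \ref{pr:fixed} supplies interventions with the stated properties.

\emph{Complexity.} For a phase $I=[p,p']$, put
\[ K_I=\sum_{h\in I}(|R_{h-1}|+|R_h|-2). \]
By \eqref{eq:K}, $\sum_IK_I\le2K$. A non-rigid epoch contributes at least $\max\{1,|R_h|-1\}$ to $K_I$. The sum of $|R_h|$ over these epochs is therefore at most $2K_I$. There are at most $K_I+1$ rigid runs, and $|R_{p-1}|\le K_I+1$.

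Hence the size of the grid and the number of splits are $O(K_I+1)$. So is the number of merges outside \textsc{Extend} and \textsc{Drop}. These two operations use no split, and each occurs at most $w$ times over the whole horizon.

Preprocessing, compression and the forward pass take $O(m+w)$ time. Sorting the grids and applying Proposition \ref{pr:trie}, we obtain a total of
\[
O\Big(m+w+\sum_I(K_I+1)\log(K_I+2)\Big)=O(m+w+K\log(K+2)),
\]
because each phase with $K_I=0$ contributes a constant to the sum.
\end{proof}

\subsection{Identical vehicles}

\begin{proof}[Proof of Proposition \ref{pr:price}]
The number of visits is unconstrained, so the phases are independent. Consider a phase $I=[p,p']$ with useful capacity $\kappa$. If $\kappa=0$, make no visit.

Otherwise, use the position $z=g_h+\Lambda_h$. It starts at $\Lambda_{p-1}$ and increases by $\kappa$ at each visit. By \eqref{eq:g}, the future costs satisfy $F_{p'}=0$ and
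\[
F_{h-1}(z)=\min_{j\in\mathbb Z_{\ge0}}\{jc+H(z+j\kappa)\},\qquad
H=\TT_{[a,b]}F_h,
\]
where $[a,b]=[\Lambda_h,\Lambda_h+u_h]$ and $c=c(h)+\pi>0$.

\emph{Representation.} Take as grid all numbers congruent modulo $\kappa$ to $0$, to $\Lambda_{p-1}$, or to an endpoint of one of these intervals. Its cells fall into $O(|I|)$ classes under translation by $\kappa$. We maintain nonnegative masses $\nu(J)$, finitely many of them nonzero, and a nonnegative \emph{reserve} for each class. They satisfy two conditions:
\begin{enumerate}
\item[(i)] the decrement of the current function across $J$ is $\delta(J)=\sum_{j\ge0}\nu(J+j\kappa)$;
\item[(ii)] the total mass of the class of $J$, reserve included, is $\lambda|J|$.
\end{enumerate}
Initially all mass is in reserve. By (i), the current function $F$ satisfies $F(z)-F(z+\kappa)=\nu({>}z)$ at grid points.

\emph{Projection.} Move every mass above $b$ to the cell of its class in $[b-\kappa,b]$. This makes $\delta$ zero above $b$ and leaves it unchanged below $b$. Then move every mass below $a$, and the reserve, to the cell of its class in $[a-\kappa,a]$. By (ii), this gives $\delta(J)=\lambda|J|$ below $a$, and it changes nothing above $a$. The masses now represent $H$.

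\emph{Visits.} The successive increments of $jc+H(z+j\kappa)$ are $c-\nu({>}z+j\kappa)$, which are nondecreasing in $j$. Let $\theta$ be the largest grid point with $\nu({>}\theta)>c$, or $-\infty$ if there is none. The least $j\ge0$ with $z+j\kappa>\theta$ is then optimal. It follows that
\[ F_{h-1}(z)-F_{h-1}(z+\kappa)=\min\{c,\nu({>}z)\}. \]
Keep the highest $c$ units of $\nu$ and send the rest to the reserves. By the last equation, the new mass of $J$ is $\delta(J)-\delta(J+\kappa)$, where $\delta$ now refers to $F_{h-1}$. Since $F_{h-1}$ is constant above $b$, summing over the translates of $J$ gives (i). Condition (ii) is preserved.

A forward pass obtains the number of visits at each epoch from $\theta$ with one division.

\emph{Complexity.} Store each occupied block $[j\kappa,(j+1)\kappa]$ as a vector indexed by the classes, and the reserves as one more vector. Keep the blocks in a sorted doubly linked list, and maintain their total mass.

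Each of the three transfers in an epoch removes whole blocks from one end of the list, splits at most one further block, and merges what was removed. For the visit step, remove the lowest block as long as the remaining mass would exceed $c$. Splitting the next block then yields $\theta$.

Reinserting a vector into $[b-\kappa,b]$ or $[a-\kappa,a]$ takes one split, at the residue of $b$ or $a$. It affects at most two blocks, at the same end of the list. An epoch therefore makes $O(1)$ splits and creates $O(1)$ blocks, and all but $O(1)$ of its merges remove a block. Proposition \ref{pr:trie} gives $O(|I|\log(|I|+1))$ time for the phase.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:sub}]
The visiting costs are linear in $n$, so they contribute equally to both sides. By \eqref{eq:y} and Proposition \ref{pr:least}, the loss in a phase is the minimum of $\sum_h(y_h-y_{h-1})^+$ subject to
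\[
y_{p-1}=\Lambda_{p-1}-\kappa n_{p-1},\qquad
\Lambda_h-\kappa n_h\le y_h\le\Lambda_h-\kappa n_h+u_h.
\]
Let $y$ and $y'$ be optimal for $n$ and $n'$. Then $y\wedge y'$ is feasible for $n\vee n'$, and $y\vee y'$ is feasible for $n\wedge n'$. Each term $(y_h-y_{h-1})^+$ is a convex function of a difference, hence submodular. The two new sequences thus have total cost at most that of $y$ and $y'$. Multiply by $\lambda$ and sum over the phases.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:ident}]
Let $\varphi(v)$ be the optimum with $v$ vehicles. It is a nonnegative integer, and $\varphi(0)=U$. It is nonincreasing, since an extra vehicle can stay idle at an epoch of zero cost.

It is also convex. Take an optimal sequence for $v-1$ vehicles that runs from $0$ to $v-1$, and one for $v+1$ vehicles that runs from $-1$ to $v$. Their maximum and minimum both have $v$ visits. Proposition \ref{pr:sub} gives $2\varphi(v)\le\varphi(v-1)+\varphi(v+1)$.

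For $\pi\in\{\frac12,\frac32,\dots\}$, every solution of the priced problem therefore has the same number $v(\pi)$ of visits. It is the number of decrements $\varphi(v-1)-\varphi(v)$ that exceed $\pi$. In particular, $v(U+\frac12)=0$.

If $v(\frac12)\le w$, then $\varphi(w)=\varphi(v(\frac12))$, and we add idle vehicles at an epoch of zero cost. Otherwise, binary search finds an integer $\pi\in[1,U]$ with
\[ v(\pi+\tfrac12)\le w<v(\pi-\tfrac12). \]
Let $n$ and $n'$ be the solutions at prices $\pi+\frac12$ and $\pi-\frac12$. All decrements between their numbers of visits equal $\pi$, so both are optimal at price $\pi$.

Translate them so that $n_0=0$ and $n'_m=w$. Then $n_m\le w$ and $n'_0<0$. The price term is linear, so Proposition \ref{pr:sub} shows that $n\vee n'$ is also optimal at price $\pi$. It runs from $0$ to $w$, and hence is optimal for $w$ vehicles.

The search calls Proposition \ref{pr:price} $O(\log(U+2))$ times. The total interventions $\xi_h$ of Proposition \ref{pr:fixed} take $O(m)$ further time.
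\end{proof}

\subsection{Lower bounds}

\begin{proof}[Proof of Theorem \ref{th:lower}(a)]
Let $N=2^L$, $C=4N$ and $s_0=2N$.

\emph{Barriers.} For $0<a<b<C$, the \emph{barrier} $(a,b)$ consists of two epochs with net flows $-b$ and $-(C-a)$. They form the window of one vehicle with $q=Q=C+b-a$. Our instances are sequences of barriers followed by one epoch with flow $-2N$.

All flows are negative, and a larger stock never increases later stockouts. For any schedule, it is therefore optimal to unload as much as fits. Starting from stock $s$, an early visit then ends the barrier with stock $\min\{s,a\}$ and no loss. A late visit ends it with stock $\max\{s,b\}$ and loss $(b-s)^+$.

A barrier thus projects the stock on $(-\infty,a]$ or on $[b,\infty)$, and its loss is the upward movement. The last epoch has loss $(2N-s)^+$. By Proposition \ref{pr:least}, the optimal loss is half the length of a shortest closed walk from $2N$ whose $j$th stop lies outside the $j$th open interval.

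\emph{Creating $N$ equally good positions.} Let $Z_j$ be the set of centres of the $2^j$ equal parts of $[0,C]$, and let $\eta_j=C/2^{j+1}$. For $j=1,\dots,L$, level $j$ consists of the disjoint barriers $(z-\eta_j,z+\eta_j)$ with $z\in Z_{j-1}$. Their endpoints form $Z_j$.

We claim that a shortest walk that passes levels $1,\dots,j$ and then moves to $y$ has length
\[ \eta_1+\dots+\eta_j+\operatorname{dist}(y,Z_j). \]
This holds for $j=0$. Adding a barrier leaves the length unchanged for $y$ outside it, while a point inside must be reached through an endpoint. Outside the barriers of level $j$, we have $\operatorname{dist}(y,Z_{j-1})=\eta_j+\operatorname{dist}(y,Z_j)$. Inside one of them, the nearest point of $Z_j$ is an endpoint of that barrier. The claim follows by induction.

The $L$ levels contain $N-1$ barriers. We have $Z_L=\{2,6,\dots,4N-2\}$ and $\sum_j\eta_j=2N-2$.

\emph{The instance.} Given $t\in[2,C-2]^N$, list these $N-1$ barriers, then the barriers $(t_j-1,t_j+1)$ for $j=1,\dots,N$, and then the first $N-1$ barriers in reverse order. This gives $w=K=3N-2$ and $m=2K+1$.

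If $y_1,\dots,y_N$ are the stops at the middle barriers, the shortest closed walk through them has length
\[
2(2N-2)+\operatorname{dist}(y_1,Z_L)+\sum_{j<N}|y_{j+1}-y_j|+\operatorname{dist}(y_N,Z_L).
\]
The optimal loss therefore exceeds $2N-2$ exactly when the middle barriers cover $Z_L$. From an optimal schedule, this can be decided in $O(N)$ further steps.

Each middle barrier covers at most one point of $Z_L$. The covering vectors $t$ thus form $N!$ connected components, and \cite{BO} gives depth $\Omega(N\log N)$.

For linear decision trees on integer data, note that the data are affine in $t$, so the real vectors following a given branch form a convex set. The midpoint of two different orderings of $Z_L$ is an integer vector with smaller Euclidean norm. It is therefore not an ordering of $Z_L$, and its barriers do not cover $Z_L$. Hence the $N!$ orderings must reach different leaves, and the depth is at least $\log_3N!$.
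\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}(b)]
Let $X$ and $X'$ be binary strings of lengths $w$ and $m$. Set $s_0=0$, $Q_i=1$ and $q_i=X_i$. Define the flows successively by
\[
d_h=\begin{cases}-\bar s_{h-1}-1&\text{if }X'_h=1,\\ C-\bar s_{h-1}+1&\text{if }X'_h=0.\end{cases}
\]
Then $\ell_h=1$ for all $h$, and the phases are the maximal runs of $X'$. In a phase, $\kappa_i$ is $1$ if $X_i$ equals the symbol of the run, and $0$ otherwise.

Summing $g_h\le g_{h-1}+k_h-\ell_h+\rho_h$ over a phase gives $\sum(\ell_h-\rho_h)\le\sum k_h$. The loss saved in a phase is thus at most the number of matching vehicles visiting it, and also at most its length. Since vehicles arrive in order, the total saving is at most the length of a longest common subsequence of $X$ and $X'$.

Conversely, take a common subsequence. Send each matched vehicle to its matched epoch. Send every other vehicle to the epoch of the preceding matched vehicle, or to epoch $1$ if there is none. Then $\rho_h=0$ at all matched epochs.

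The optimal loss is therefore $m$ minus the length of a longest common subsequence. Since $K\le(m+w)^2$, the claim follows from \cite{BK}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}(c)]
An instance of \textsc{3-Partition} consists of $3N$ integers strictly between $S/4$ and $S/2$, with sum $NS$. It asks for a partition into triples of sum $S$. Create one full vehicle with each of these loads and with window $T$. Let $s_0=0$ and $m=2N$, with flow $C$ at odd epochs and $-C-S$ at even epochs.

A partition gives a plan without loss, by unloading one triple at each even epoch. Conversely, the stock never exceeds $C$, so a plan without loss brings at least $S$ bikes at every even epoch. The total load is $NS$, so the loads at each even epoch sum to exactly $S$. The bounds on the loads force each group to be a triple.
\end{proof}

\subsection{Table of notation}

\begin{center}\small
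\begin{tabular}{ll}
\hline
Notation & Meaning\\ \hline
$C,\ d_h,\ m$ & Station capacity, net flow, number of epochs\\
$q_i,\ Q_i,\ w$ & Vehicle load, vehicle capacity, number of vehicles\\
$W_i,\ c_i(h),\ K$ & Window, visiting cost, total width of the windows\\
$e_i,\ x_i,\ n_h$ & Visiting epoch, intervention, number of visits up to $h$\\
$\bar s_h,\ \ell_h,\ \Lambda_h$ & Null stock, null loss, cumulative null loss\\
$\lambda,\ \kappa_i,\ u_h$ & Weight, useful capacity and room in a phase\\
$g_h,\ \rho_h$ & Margin and optimal loss for a given schedule\\
$R_h=\{\alpha_h,\dots,\beta_h\}$ & Possible values of $n_h$\\
$B_{h,i},\ \TT_B$ & Projection interval and its cost operator\\
$\mu_i,\ \gamma_i,\ \theta_{h,i}$ & Masses, value at the top of the grid, visiting threshold\\ \hline
\end{tabular}
\end{center}

\begin{thebibliography}{99}\small
\bibitem{AST} A. Aggarwal, B. Schieber, T. Tokuyama. Finding a minimum-weight $k$-link path in graphs with the concave Monge property and applications. \emph{Discrete \& Computational Geometry} 12, 1994.
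\bibitem{AMS} E. Angelelli, A. Mor, M.G. Speranza. The one-station bike repositioning problem. \emph{Discrete Applied Mathematics}, 2024. arXiv:2210.14002.
\bibitem{BO} M. Ben-Or. Lower bounds for algebraic computation trees. \emph{STOC}, 1983.
\bibitem{BK} K. Bringmann, M. K\"unnemann. Quadratic conditional lower bounds for string problems and dynamic time warping. \emph{FOCS}, 2015. arXiv:1502.01063.
\bibitem{GJ} M.R. Garey, D.S. Johnson. \emph{Computers and Intractability}. Freeman, 1979.
\bibitem{HHW} H.-C. Hwang, W. van den Heuvel, A. Wagelmans. The economic lot-sizing problem with lost sales and bounded inventory. \emph{IIE Transactions} 45, 2013.
\bibitem{IO} J. Iacono, \"O. \"Ozkan. Mergeable dictionaries. \emph{ICALP}, 2010.
\bibitem{Kar} A. Karczmarz. A simple mergeable dictionary. \emph{SWAT}, 2016.
\bibitem{Mur} K. Murota. \emph{Discrete Convex Analysis}. SIAM, 2003.
\bibitem{RH} M. Rainer-Harbach, P. Papazek, B. Hu, G.R. Raidl. Balancing bicycle sharing systems: a variable neighborhood search approach. \emph{EvoCOP}, 2013.
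\bibitem{RK} T. Raviv, O. Kolka. Optimal inventory management of a bike-sharing station. \emph{IIE Transactions} 45, 2013.
\bibitem{RLW} P.J. de Rezende, D.T. Lee, Y.F. Wu. Rectilinear shortest paths in the presence of rectangular barriers. \emph{Discrete \& Computational Geometry} 4, 1989.
\bibitem{Top} D.M. Topkis. Minimizing a submodular function on a lattice. \emph{Operations Research} 26, 1978.
\bibitem{VV} M. Van Vyve. Algorithms for single-item lot-sizing problems with constant batch size. \emph{Mathematics of Operations Research} 32, 2007.
\end{thebibliography}
\end{document}
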